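# Surplus Communities and the Resolution Limit in Variational Clustering of Time-Evolving Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-evolving networks can be clustered by fitting a mixture of temporal exponential-family random graph models with variational EM. The lower bound that Lee, Xue and Hunter (2017) use for this purpose counts the membership entropy once for each of the $T$ transitions. We ask how many distinct communities its fixed points can contain. We work in their stability model, with bounded parameters and $K_0$ true communities, each holding at least a fixed fraction of the $n$ nodes. If $T$ exceeds a constant determined by the parameter bound, then with probability tending to one no fixed point has more than $K_0$ distinct communities. This holds for any number of fitted components and uniformly in the separation of the communities. For global maximizers, $T\ge2$ suffices. The repeated entropy also limits the resolution to order $n^{-1/2}$, however large $T$ is. We give a finite-sample condition under which every fixed point has one community. At the critical scale we find the limit of the global maximizer and the exact threshold for its collapse. When $T=o(n)$, a sufficiently large constant entropy weight keeps the first guarantee and improves the resolution to $(nT)^{-1/2}$.

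## 1 Introduction

Nodes of a time-evolving network often differ in how quickly they change their ties. Lee, Xue and Hunter (2017) group nodes by this property. They combine the temporal models of Hanneke et al. (2010) with the variational method of Vu et al. (2013). Their objective is a sum of $T$ one-step lower bounds that share one variational distribution, so its entropy term is multiplied by $T$. The effect of this factor does not seem to have been studied.

Most theory for variational network clustering takes the number of communities as known. Celisse et al. (2012) prove consistency of the global maximizer. Zhang and Zhou (2020) and Liu et al. (2026) analyze iterations from a good starting point, and Mukherjee et al. (2018) study critical points with two communities. An unknown number is usually chosen with a penalty. Wang and Bickel (2017), Arts (2025) and Cerqueira et al. (2026) prove consistency of such choices. Their results cover general connectivity matrices and sparse graphs, which ours do not. They use maximized or integrated likelihoods and keep the connectivity matrix fixed up to a sparsity factor.

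For independent observations, Lindsay (1983) characterizes the nonparametric maximum likelihood estimator through a gradient function. Lindsay and Roeder (1993) and Polyanskiy and Wu (2020) count zeros related to this function, and the latter obtain $O(\log n)$ atoms for Gaussian mixtures with sub-Gaussian mixing distributions. Pham et al. (2026) describe the asymptotic emptying or merging of surplus components in variational Bayes. Rose et al. (1990) observe that cluster centers coincide when entropy is heavily weighted. Rose (1994) relates this to rate–distortion theory, and Still and Bialek (2004) use the weight to choose a number of clusters. We borrow the gradient function, the idea of counting zeros and the rate–distortion interpretation from this literature.

We ask whether the time-summed bound can invent a community, and when it loses one. Under the assumptions in the abstract, the number of distinct communities at every fixed point is at most the true number, with probability tending to one. No penalty, separation condition, starting condition or bound on the number of fitted components is needed. We know of no earlier guarantee of this kind for network clustering. On the other hand, communities that are easily recovered from a long series can be merged at every fixed point.

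Section 2 defines the model and its fixed points. Section 3 bounds the number of fitted communities, and Section 4 determines the resolution. Proofs are in the Appendix.

## 2 Methodology

### 2.1 The stability model and its lower bound

We observe undirected networks $Y_0,\dots,Y_T$ on $n$ nodes. Let $\psi(z)=\log(1+e^z)$. Node $i$ has a stability parameter $\beta_i$, constant over time. At each step, independently of the past and of other dyads, the dyad $\{i,j\}$ keeps its status with probability $\psi'(\beta_i+\beta_j)$. This is Example 1 of Lee et al. (2017), with memberships held fixed as in their simulations.

The log-likelihood at $\vartheta\in\mathbb R^n$ is $T\Lambda(\vartheta)$, where
$$
\Lambda(\vartheta)=\sum_i d_i\vartheta_i-\sum_{i<j}\psi(\vartheta_i+\vartheta_j),\qquad d_i=\frac1T\sum_{t=1}^T\sum_{j\ne i}\mathbf 1\{Y_{t,ij}=Y_{t-1,ij}\}.
$$
A fit with $K$ components consists of proportions $\pi$, parameters $\theta\in\mathbb R^K$ and membership probabilities $\Gamma=(\gamma_{ik})$. Let $\vartheta_i=\theta_k$ with probability $\gamma_{ik}$, independently over $i$, and define
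$$
\mathrm{LB}(\pi,\theta;\Gamma)=T\,E\Lambda(\vartheta)-\tau\sum_{i=1}^n\mathrm{KL}(\gamma_i\,\|\,\pi).
$$
The bound of Lee et al. has $\tau=T$. We allow $T$ and $\tau$ to depend on $n$, subject to
$$
2\le\tau\le T,\qquad T/\tau=o(n),\tag{1}
$$
and write $N=nT/\tau$. Their choice satisfies (1) for every sequence $T\ge2$ and gives $N=n$.

### 2.2 Fixed points

A *fixed point* is a fit with finite LB that cannot be improved by changing only $\pi$, only $\theta$, or a single $\gamma_i$. Put
$$
H_i(\theta)=\frac T\tau\Big\{d_i\theta-\sum_{j\ne i}\sum_l\gamma_{jl}\psi(\theta+\theta_l)\Big\}.
$$
Every fixed point satisfies
$$
\pi_k=\frac1n\sum_i\gamma_{ik},\qquad \gamma_{ik}=\frac{\pi_ke^{H_i(\theta_k)}}{\sum_l\pi_le^{H_i(\theta_l)}},\qquad \sum_i\gamma_{ik}H_i'(\theta_k)=0.\tag{2}
$$
Its *order* is the number of distinct values $\theta_k$ with $\pi_k>0$. Components with the same parameter have proportional membership columns, so they are copies of one community.

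**Remark 1:** Local and global maximizers are fixed points. So are the fixed points with positive memberships of the minorization–maximization algorithm of Lee et al., because their minorizer is tangent to LB and LB is concave in each block.

## 3 Model selection

Fix $K_0$, $\rho>0$ and $B$. Let $\mathcal B_n$ be the set of $\beta\in[-B,B]^n$ that take exactly $K_0$ values, each on at least $\rho n$ nodes. These values may be arbitrarily close. Let $\mathrm{LB}^*$ be the bound at the true memberships, parameters and proportions.

**Theorem 1.** *Assume (1) and fix $C_0\ge0$. There is $\tau_0$, depending only on $B$, such that the following hold with probability tending to one, uniformly over $\beta\in\mathcal B_n$ and simultaneously for all $K$.*

*(a) If $\tau\ge\tau_0$, every fixed point has order at most $K_0$.*

*(b) For any $\tau$ allowed by (1), every fixed point with $\mathrm{LB}\ge\mathrm{LB}^*-C_0\tau n$ has order at most $K_0$. Global maximizers exist, and are included when $K\ge K_0$.*

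*Along sequences for which $\sqrt N$ times the smallest gap between the values of $\beta$ tends to infinity, the fixed points in (b) have order exactly $K_0$ with probability tending to one.*

Under (a), the order of any fixed point is thus an asymptotically valid lower confidence bound for $K_0$. A guarantee that is uniform in the separation has to be one-sided, since arbitrarily close communities cannot be distinguished (compare Donoho, 1988).

**Remark 2:** The constant $\tau_0$ from our proof is large, and we do not know its smallest value. The proof uses a scalar node parameter and does not cover the formation and persistence model of Lee et al. The theorem concerns exact fixed points. An iteration stopped early may still divide nodes between nearly identical components.

## 4 Resolution

Our first result on merging requires no probability model. Let $W=\max_id_i-\min_id_i$ and $\bar p=\sum_id_i/\{n(n-1)\}$.

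**Theorem 2.** *Let $\tau=T$. For any $n\ge2$, $T$, $K$ and data, if*
$$
W+5\le2\sqrt{(n-1)\bar p(1-\bar p)},
$$
*then every fixed point has order one.*

**Example 1:** Take $n=100$ and two equal communities with parameters $\pm0.1$. As $T\to\infty$, almost surely $\bar p\to1/2$ and $W\to49\tanh(0.1)<4.89$, while $\sqrt{99}>9.94$. For all large $T$, the $d_i$ separate the communities perfectly, yet every fixed point merges them.

To find the exact threshold, fix $\theta_0$, put $v=\psi''(2\theta_0)$, and let
$$
\beta_i=\theta_0+b_i/\sqrt{Nv}.\tag{3}
$$
Here the $b_i$ take $K_0$ fixed values, and their empirical law tends to a law $G$ with $K_0$ atoms and mean zero. Suppose that $1/\tau\to\omega\in[0,1/2]$, and let $P=G*\mathcal N(0,\omega)$. Define
$$
\Phi(Q)=\int\log\Big\{\int e^{zu-u^2/2}Q(du)\Big\}P(dz),\qquad \sigma^2(G)=\sup_{u\ne0}\frac2{u^2}\log\int e^{ub}G(db).
$$

**Theorem 3.** *Under (1) and these assumptions, $\Phi$ has a unique maximizer $Q^*$ among probability measures, and $Q^*$ is supported on at most $K_0$ points. For any global maximizer of LB with $K\ge K_0$,*
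$$
\hat Q=\sum_k\pi_k\,\delta_{\sqrt{Nv}(\theta_k-\theta_0)}\longrightarrow Q^*
$$
*weakly in probability. With probability tending to one, its order is one if $\sigma^2(G)+\omega<1$, and at least two if $\sigma^2(G)+\omega>1$.*

The law $Q^*$ is the reproduction law in the rate–distortion problem of minimizing $I(Z;U)+E(Z-U)^2/2$ with $Z\sim P$.

**Example 2:** A centered Bernoulli($\rho$) variable has $\sigma^2=(1-2\rho)/[2\log\{(1-\rho)/\rho\}]$, read as $1/4$ at $\rho=1/2$ (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013). For two communities with proportions $\rho,1-\rho$ and parameter gap $\Delta$, the threshold for $\tau=T$ is therefore
$$
nv\Delta^2=\Big(1-\frac1T\Big)\frac{2\log\{(1-\rho)/\rho\}}{1-2\rho}.
$$
The required gap increases with the length of the series. For $\rho=1/2$ and $T/\log n\to\infty$ we have $W\sim nv\Delta$, so the constant 2 in Theorem 2 cannot be increased.

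**Remark 3:** Suppose $T=o(n)$ and take a constant $\tau$ with $\tau_0\le\tau\le T$. Theorem 1(a) still applies. By Theorems 1 and 3, the resolution of the global maximizer becomes $(nT)^{-1/2}$.

## Appendix

### A Counting zeros

The following lemma applies the classical variation-diminishing argument (Karlin, 1968) twice. Zeros are always real and counted with multiplicity.

**Lemma 1.** *Let $v>s^2\ge0$. Let $G$ and $\Pi$ be nonzero finite positive measures, with $G$ supported on at most $J$ points, and put $P=G*\mathcal N(0,s^2)$. Define*
$$
D_\infty(w)=\int\frac{e^{xw-vw^2/2}}{\int e^{xw'-vw'^2/2}\,\Pi(dw')}\,P(dx).
$$
*Then $D_\infty-1$ has at most $2J$ zeros.*

*Proof.* Let $\nu$ be a signed measure with all exponential moments. Multiplying $\nu$ by $x-c$ applies $\partial_w-c$ to its Laplace transform $\int e^{xw}\nu(dx)$. By Rolle's theorem this removes at most one zero. Hence, if a polynomial of degree $r$ multiplies $\nu$ into a nonzero measure of one sign, the transform has at most $r$ zeros. If $\nu$ consists of $J$ atoms $b_a$ minus a positive density, the polynomial $\prod_a(x-b_a)^2$ gives the bound $2J$.

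Let $\varphi_v$ be the $\mathcal N(0,v)$ density and $m(x)=\int\varphi_v(x-vw)\Pi(dw)$. Then $e^{vw^2/2}\{D_\infty(w)-1\}$ is the transform of
$$
\nu(dx)=\frac{\varphi_v(x)}{m(x)}\{P(dx)-m(x)\,dx\}.
$$
Exponential moments exist because $\varphi_v/m\le Ce^{C|x|}$. If $s=0$, the first paragraph finishes the proof.

If $s>0$, then $m=m_0*\varphi_{s^2}$ for a positive integrable function $m_0$, because $v>s^2$. The density of $P-m$ is $(G-m_0)*\varphi_{s^2}$. Up to a positive factor, this is the transform of $\varphi_{s^2}\cdot(G-m_0)$ at $x/s^2$, so it has at most $2J$ zeros. Apply the first paragraph to $\nu$, using the polynomial whose roots are its sign changes. ∎

### B Preliminary estimates

Let $\mathcal C_1,\dots,\mathcal C_{K_0}$ be the true communities. For $i\in\mathcal C_a$ put
$$
x_i=\sqrt N\,d_i/n,\qquad \mu_a=Ex_i,\qquad \varepsilon_i=x_i-\mu_a,\qquad v_a=\frac1n\sum_{j\ne i}\psi''(\beta_i+\beta_j).
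$$
The variable $\varepsilon_i$ is $(nT\tau)^{-1/2}$ times a sum of independent centered Bernoulli variables. Its variance is $s_a^2=v_a/\tau\le1/(4\tau)$. Also $|\mu_a-\mu_b|\asymp\sqrt N|\beta_i-\beta_j|$ for $i\in\mathcal C_a$ and $j\in\mathcal C_b$.

Call a sequence of data sets *regular* if, for some constant $A$:

- **(R1)** For each $a$, the bounded-Lipschitz distance between the empirical law of $(\varepsilon_i)_{i\in\mathcal C_a}$ and $\mathcal N(0,s_a^2)$ tends to zero.
- **(R2)** $n^{-1}\sum_a\sum_{i\in\mathcal C_a}\exp\{\varepsilon_i^2/(3s_a^2)\}\le A$.

The distance in (R1) tends to zero in probability, by the central limit theorem and Chebyshev's inequality. Indeed, $\varepsilon_i$ and $\varepsilon_j$ become independent once their common dyad, which contributes variance $O(1/n)$, is removed. Bernstein's inequality gives $\Pr(|\varepsilon_i|>zs_a)\le2e^{-z^2/2.5}$ for $0\le z\le\log n$ and large $n$. Truncation at $s_a\log n$ and Markov's inequality then give (R2) with probability at least $1-C/A-o(1)$.

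It therefore suffices to prove Theorems 1 and 3 along every regular sequence, and we may pass to subsequences freely. Constants $c,C$ may depend on all fixed quantities, but never on $K$ or on the fixed point. From (R2),
$$
\frac1n\sum_ie^{\tau\varepsilon_i^2}\le A,\qquad \max_i|\varepsilon_i|\le\log n.\tag{4}
$$

**Lemma 2.** *There is $B'>B$, depending only on $B$, with the following property for large $n$. For every $\Gamma$, with $\pi=n^{-1}\sum_i\gamma_i$, LB has a maximizer in $\theta$. At any such maximizer, the $\theta_k$ with $\pi_k>0$ and the maximizers of all $H_i$ lie in $[-B',B']$. In particular, global maximizers of LB exist.*

*Proof.* Put $p_0=\psi'(-2B)/2$. By (4), $\max_i|d_i-Ed_i|=o(n)$. Solving a linear system, we can write $d_i=\sum_{j\ne i}p_{ij}$ with $p_{ij}=\psi'(\beta_i+\beta_j)+e_i+e_j$ and $\max_i|e_i|=o(1)$. Thus $p_{ij}\in[p_0,1-p_0]$, and
$$
\Lambda(\vartheta)\le-p_0\sum_{i<j}|\vartheta_i+\vartheta_j|\le-\frac{2p_0}{3n}\binom n2\sum_i|\vartheta_i|.
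$$
The last step averages $2|\vartheta_i|\le|\vartheta_i+\vartheta_j|+|\vartheta_i+\vartheta_l|+|\vartheta_j+\vartheta_l|$ over triples. A maximizer in $\theta$ therefore exists, and comparison with $\theta=0$ gives $\sum_k\pi_k|\theta_k|\le2/p_0$.

By Markov's inequality we can choose $B'$ so that $\sum_l\pi_l\psi'(\theta+\theta_l)$ exceeds $1-p_0/2$ for $\theta\ge B'$ and is below $p_0/2$ for $\theta\le-B'$. Every $H_i'$ is then negative on the first range and positive on the second. The third equation of (2) places $\theta_k$ in $[-B',B']$. Compactness gives a global maximizer. ∎

Now take a fixed point. Call the points $u_k=\sqrt N\theta_k$ with $\pi_k>0$ its *atoms*, and define
$$
h_i(u)=H_i(u/\sqrt N)-\max H_i,\qquad m_i=\sum_k\pi_ke^{h_i(u_k)},\qquad f_i=\frac{e^{h_i}}{m_i},\qquad D=\frac1n\sum_if_i.
$$
By (2), at every atom $u$,
$$
D(u)=1,\qquad D'(u)=0.\tag{5}
$$
Let $\alpha(u)=\sqrt N\sum_l\pi_l\psi'(u/\sqrt N+\theta_l)$. Since $\sqrt N/n\to0$, uniformly in $i$ and $u$,
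$$
h_i'(u)=x_i-\alpha(u)+o(1),\qquad h_i''(u)=-\alpha'(u)+o(1),\qquad h_i^{(j)}(u)=o(1)\quad(j\ge3).\tag{6}
$$
On $I=[-B'\sqrt N,B'\sqrt N]$, both $\alpha'$ and $-h_i''$ lie in $[\lambda,1]$, where $\lambda\in(0,1)$ depends only on $B$. The upper bound holds everywhere. Consequently
$$
h_i'(u)^2/2\le-h_i(u)\le h_i'(u)^2/(2\lambda)\qquad(u\in I).\tag{7}
$$
The *position* of an atom $u$ is $y=\alpha(u)$. By (5) and (6), $q_i=f_i(u)/n$ is a probability vector with $E_qh'(u)=0$ and $E_qx=y+o(1)$.

**Lemma 3.** *Let $u$ be an atom with position $y$, and put $\delta=\min_a|y-\mu_a|$.*

*(i) For a constant $C_1$ depending only on $B$, and all $i$,*
$$
\sup f_i=1/m_i\le C\exp[C_1\{\delta^2+(x_i-y)^2\}].
$$

*(ii) Let $u+t$, with $t>0$, be another atom, with position $y'$. There are $\kappa$ and $\xi_i=x_i-y+o(1)$ such that*
$$
E_q\xi=0,\qquad E_qe^{t\xi}=e^\kappa,\qquad \kappa\le t^2/2,\qquad \kappa/t\le(1-\lambda/2)(y'-y)+o(1).
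$$

*Proof.* (i) By (6) and (7), $h_i\ge(2/\lambda)h_j-(|x_i-x_j|+1)^2/\lambda$ on $I$. Jensen's inequality gives
$$
m_i\ge m_j^{2/\lambda}\exp\{-(|x_i-x_j|+1)^2/\lambda\}.
$$
Choose $a$ with $|y-\mu_a|=\delta$. By (R1), at least $\rho n/2$ nodes $j\in\mathcal C_a$ have $|\varepsilon_j|\le1$. Since $D(u)=1$, one of them has $f_j(u)\le2/\rho$. For this node, (7) gives $m_j\ge(\rho/2)\exp\{-(\delta+2)^2/(2\lambda)\}$. Now use $|x_i-x_j|\le|x_i-y|+\delta+1$.

(ii) Let $q_i'=f_i(u+t)/n$, $\kappa=\mathrm{KL}(q\|q')$ and $\kappa'=\mathrm{KL}(q'\|q)$. Then $\kappa=E_q\{h(u)-h(u+t)\}$, and Taylor's theorem places $\kappa$ in $[\lambda t^2/2,t^2/2]$. The same holds for $\kappa'$.

Put $\xi_i=\{h_i(u+t)-h_i(u)+\kappa\}/t$. The two identities are immediate. By (6), $\xi_i-x_i$ is a constant up to $o(1)$, and taking $E_q$ shows that this constant is $-y$. Finally,
$$
(1+\lambda)\kappa\le\kappa+\kappa'=tE_{q'}\xi=t\{y'-y+o(1)\},
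$$
and $1/(1+\lambda)\le1-\lambda/2$. ∎

We say that functions converge *smoothly* if they and each derivative converge locally uniformly.

**Lemma 4.** *Let $u$ be an atom with position $y$. Suppose $\mu_a-y$ stays bounded for $J\ge1$ communities. Sum $n^{-1}f_i(u+w)$ over their nodes with $|\varepsilon_i|\le R$. Along a subsequence, as $n\to\infty$ and then $R\to\infty$, this sum converges smoothly to a function $D_\infty(w)$ of the form in Lemma 1. Here $G$ has at most $J$ atoms, $v=\lim\alpha'(u)$ and $s^2=\lim s_a^2$.*

*Proof.* The parameters of these communities differ by $o(1)$, so the $s_a^2$ have a common subsequential limit. By (R1), the measures $n^{-1}\sum\delta_{x_i-y}$ over their nodes converge along a subsequence to some $G*\mathcal N(0,s^2)$.

Let $\Pi$ be a vague limit of $\Pi_n=\sum_k\pi_k\delta_{u_k-u}$. We have
$$
f_i(u+w)=\frac{e^{h_i(u+w)-h_i(u)}}{\int e^{h_i(u+w')-h_i(u)}\,\Pi_n(dw')}.
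$$
Uniformly for bounded $x=x_i-y$, the numerator converges smoothly to $e^{xw-vw^2/2}$, by (6). On the support of $\Pi_n$, the integrand is at most $e^{C|w'|-\lambda w'^2/2}$. The denominator therefore converges uniformly to $\int e^{xw'-vw'^2/2}\Pi(dw')$. It is at least $m_i\ge c$ by Lemma 3(i), so $\Pi\ne0$. Dominated convergence handles $R\to\infty$. ∎

### C Proof of Theorem 1

**Part (a).** Take $\tau_0=\max(2,\,1/\lambda,\,128C_1/\lambda^2)$. Suppose the order exceeds $K_0$ along a regular sequence, and select $K_0+1$ distinct atoms.

Pass to a subsequence on which all differences among their positions and the means $\mu_a$ converge in $[-\infty,\infty]$. Group these points into *sites*, two points sharing a site when their difference stays bounded. Let site $S$ contain $k_S$ selected atoms and $J_S$ means. Call $S$ *exposed* if the next site to its right exists and contains no selected atom. We will show that, whenever $k_S\ge1$,
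$$
k_S\le J_S+\mathbf 1\{S\text{ is exposed}\}.\tag{8}
$$
The site following an exposed site has at least one mean and no selected atom. Summing (8) therefore gives $K_0+1\le K_0$, a contradiction.

Let $u$ be the smallest selected atom of $S$, with position $y$. Let $g$ be the distance from $y$ to the nearest mean in a site to the right, with $g=\infty$ if there is none. Then $g\to\infty$. Put $L=(1-\lambda/4)g$. If $S$ is not exposed and $g<\infty$, the next site contains an atom $u+t$ whose position $y'$ satisfies
$$
y'\le y+g+O(1),\tag{9}
$$
and $t\ge y'-y\to\infty$. For any atom to the right of $u$ that satisfies (9), Lemma 3(ii) gives
$$
\kappa/t\le L-\lambda g/4+O(1).\tag{10}
$$

*Sites without a mean.* Here $g\ge\delta\to\infty$. Suppose (8) fails. Then $k_S\ge2$ or $S$ is not exposed, so either $g=\infty$ or some atom $u+t>u$ satisfies (9).

A node with $-\delta/2\le x_i-y\le L$ is far from every mean:
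$$
|\varepsilon_i|\ge(\lambda/8)(\delta+|x_i-y|).
$$
For such nodes, Lemma 3(i) gives $f_i(u)\le Ce^{\tau\varepsilon_i^2/2}$. By (4), they contribute $o(1)$ to $E_q(1+|x-y|)$.

Nodes with $x_i-y>L$ also contribute $o(1)$. There are none if $g=\infty$. If $t\le1$, the inequality $e^z-1-z\ge z_+^2/2$ gives $E_q\xi_+^2\le2(e^\kappa-1)/t^2\le2$, so their contribution is $O(1/L)$. If $t\ge1$, then $q(\xi>\kappa/t+z)\le e^{-z}$ for $z\ge0$, so by (10) it is $O(ge^{-\lambda g/4})$.

It follows that $q(x-y<-\delta/2)\to1$ and $E_q(x-y)\to-\infty$. This contradicts $E_qx=y+o(1)$.

*Sites with a mean.* Here $\delta=O(1)$. Define $g_-$ like $g$, but to the left. Write
$$
D(u+w)=D_-(w)+D_0(w)+D_+(w),
$$
according as $x_i-y$ lies below, inside or above $[-g_-/2,L]$.

The nodes in $D_0$ satisfy $|x_i-y|\le(4/\lambda)|\varepsilon_i|+C$. By (6) and Lemma 3(i), $|f_i^{(j)}(u+w)|\le Ce^{\tau\varepsilon_i^2/2}$ for bounded $w$ and fixed $j$. By (4), those with $|\varepsilon_i|>R$ contribute at most $Ce^{-R^2}$. For large $n$, this includes every node in $D_0$ whose mean lies in another site. Lemma 4 now shows that $D_0\to D_\infty$ smoothly. Since $s^2\le1/(4\tau_0)<\lambda\le v$, Lemma 1 shows that $D_\infty-1$ has at most $2J_S$ zeros.

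The terms $D_\pm$ need not vanish. We show that each accounts for at most one zero. Write $k=k_S$. List the selected atoms of $S$ twice each, shifted by $-u$, as $w_0\le\dots\le w_{2k-1}$. These points are bounded because $\alpha'\ge\lambda$ on $I$, and we may assume that they converge. Let
$$
F_\pm(l,r)=\big|[w_l,\dots,w_r]D_\pm\big|,
$$
where brackets denote divided differences.

By (6), $f_i^{(j)}=\{1+o(1)\}(h_i')^jf_i$ on bounded sets of $w$, uniformly over the nodes in $D_\pm$. Hence $D_+^{(j+1)}\ge R_nD_+^{(j)}\ge0$ there for $j\le2k$, with $R_n\to\infty$. The reflected statement holds for $D_-$.

The Hermite–Genocchi formula states that $[w_l,\dots,w_r]f=Ef^{(r-l)}(V)/(r-l)!$, where $V$ is a convex combination of $w_l,\dots,w_r$ with uniformly distributed weights. Adding a point on the right makes $V$ stochastically larger, and adding one on the left makes it smaller. Therefore
$$
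F_+(l,r)\le o(1)F_+(l,r+1),\qquad F_-(l,r)\le o(1)F_-(l-1,r).\tag{11}
$$

By (5), all these divided differences of $D(u+\cdot)-1$ vanish. Those of $D_0-1$ are bounded, so
$$
F_+(l,r)+(-1)^{r-l}F_-(l,r)=O(1).\tag{12}
$$
If $r-l$ is even, both terms are bounded. If $r-l$ is odd and $l\ge1$, then (11) bounds $F_-(l,r)$, and (12) bounds $F_+(l,r)$. Thus $F_+(l,r)=O(1)$ whenever $l\ge1$. By (11), $F_+(l,r)\to0$ for $1\le l\le r\le2k-2$. By symmetry the same holds for $F_-$.

The corresponding divided differences of $D_\infty-1$ at the limiting points are therefore zero. So $D_\infty-1$ has at least $2k-2$ zeros, and $k\le J_S+1$.

Suppose now that $S$ is not exposed. If $g=\infty$, then $D_+=0$. Otherwise (10) holds with $t\to\infty$, and for bounded $w$,
$$
|D_+^{(j)}(w)|\le C\,E_q\big[e^{C\xi};\ \xi>L-1\big]\le Ce^{CL+\kappa-t(L-1)}\to0.
$$
In both cases $D_+\to0$ smoothly. By (12) every $F_-(l,r)$ is bounded, and by (11) it tends to zero when $l\ge1$. Hence $D_\infty-1$ has at least $2k-1$ zeros, and $k\le J_S$. This proves (8).

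**Part (b) and the last assertion.** Since $\sum_{i<j}(z_i+z_j)^2\ge(n-2)\sum_iz_i^2$, we have $-\nabla^2\Lambda\succeq cn$ on $[-B',B']^n$. Also $\partial_i\Lambda(\beta)=n\varepsilon_i/\sqrt N$. The hypothesis gives $E\Lambda(\vartheta)\ge\Lambda(\beta)-Cn^2/N$. With $M=(N/n)\sum_iE(\vartheta_i-\beta_i)^2$, these facts and (4) yield $cM\le C\sqrt M+C$. Thus $M=O(1)$.

Let $u_a^*=\sqrt N\beta_i$ for $i\in\mathcal C_a$. The bound on $M$ has three consequences:

- The atoms within distance $C$ of $u_a^*$ have total weight at least $\rho/2$.
- For $i\in\mathcal C_a$, we have $h_i'(u_a^*)=\varepsilon_i+O(1)$.
- For $|w|\le n^{1/4}$, we have $-h_i''(u_a^*+w)=v_a+o(1)$.

The first two give $m_i\ge c\exp\{h_i(u_a^*)-C|\varepsilon_i|\}$. Using $|\varepsilon w|\le0.6\,\varepsilon^2/v_a+v_aw^2/2.4$, we obtain
$$
|f_i^{(j)}(u_a^*+w)|\le C\exp\{0.65\,\varepsilon_i^2/v_a-cw^2\}\qquad(i\in\mathcal C_a)\tag{13}
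$$
for $|w|\le n^{1/4}$. On the rest of $I$, (13) follows from $-h_i''\ge\lambda$ and $|\varepsilon_i|\le\log n$.

As $\tau\ge2$, the exponent in (R2) is at least $(2/3)\varepsilon_i^2/v_a$. So $\mathcal C_a$ contributes at most $Ce^{-c(u-u_a^*)^2}$ to $|D^{(j)}(u)|$, and nodes with $|\varepsilon_i|>R$ contribute at most $Ce^{-cR^2}$. By (5), every atom is within $O(1)$ of some $u_a^*$.

Select atoms and form sites as before. Every site now contains a mean. By Lemma 4, the whole function $D(u+\cdot)$ converges smoothly to $D_\infty$, with $s^2\le v/2$. By (5) and Lemma 1, $2k_S\le2J_S$. Hence the order is at most $K_0$.

If the gaps between the $u_a^*$ diverge, the first consequence above supplies $K_0$ distinct atoms. ∎

### D Proof of Theorem 2

Suppose the smallest and largest occupied parameters are $\theta_k<\theta_{k'}$. Put $t=\theta_{k'}-\theta_k$, $z_0=\theta_k+\theta_{k'}$ and $\eta=(W+1)/n$. Let $a(\theta)=\sum_l\pi_l\psi'(\theta+\theta_l)$. Then
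$$
H_i'(\theta)=d_i-na(\theta)+r_i(\theta),\qquad 0<r_i(\theta)<1.\tag{14}
$$
By (2), $a(\theta_k)$ and $a(\theta_{k'})$ lie in $[\min_i d_i/n,\,(\max_i d_i+1)/n]$. This interval has length $\eta$ and contains $\bar p$. It also contains $\psi'(z_0)$, since $a(\theta_k)\le\psi'(z_0)\le a(\theta_{k'})$. Hence $\psi''(z_0)\ge\bar p(1-\bar p)-\eta$.

We have $\psi''(z)\ge\psi''(z_0)e^{-|z-z_0|}$. Each interval $[\theta_k+\theta_l,\theta_{k'}+\theta_l]$ with $\pi_l>0$ has length $t$ and contains $z_0$. Therefore
$$
\eta\ge a(\theta_{k'})-a(\theta_k)\ge\psi''(z_0)(1-e^{-t}).
$$
On $[2\theta_k,2\theta_{k'}]$, it follows that $\psi''\ge\psi''(z_0)e^{-t}\ge\bar p(1-\bar p)-2\eta$.

Let $q_i=\gamma_{ik}/(n\pi_k)$ and $X_i=H_i(\theta_{k'})-H_i(\theta_k)$. By (2), $E_qe^X=1$ and $E_qH'(\theta_k)=0$. By (14), $X$ has range at most $t(W+1)$. Taylor's theorem and Hoeffding's lemma give
$$
\frac{t^2}2(n-1)\{\bar p(1-\bar p)-2\eta\}\le-E_qX=\log E_qe^{X-E_qX}\le\frac{t^2(W+1)^2}8.
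$$
Thus $4(n-1)\bar p(1-\bar p)\le(W+1)^2+8(W+1)<(W+5)^2$, contrary to the hypothesis. ∎

### E Proof of Theorem 3

*The limiting problem.* Up to a constant, $\Phi(Q)=\int\log(Q*\varphi_1)\,dP$. By Fatou's lemma this is vaguely upper semicontinuous on subprobability measures. It therefore has a maximizer $Q^*$, which must have mass one.

Let $D^*$ be the function in Lemma 1 with $v=1$, $s^2=\omega$ and $\Pi=Q^*$. Differentiating $\Phi$ toward point masses gives $D^*\le1$. Since $\int D^*dQ^*=1$, each support point is at least a double zero of $D^*-1$. By Lemma 1 there are at most $K_0$ such zeros. The identity $\int (D^*)'\,dQ^*=0$ shows that $Q^*$ has the same mean as $P$, namely zero.

Strict concavity determines $Q^**\varphi_1$ on the support of $P$, and hence determines $D^*$. All maximizers thus live on one set of at most $K_0$ points. Their weights agree, because the support of $P$ has at least $K_0$ points and a nonzero combination of $K_0$ exponentials has at most $K_0-1$ zeros.

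*Convergence.* Put $z_i=\sqrt{N/v}\,\{d_i-(n-1)\psi'(2\theta_0)\}/n$. Then $z_i=b_i+\varepsilon_i/\sqrt v+o(1)$, so the empirical law of the $z_i$ converges to $P$ together with its moments. Let $U_i=\sqrt{Nv}(\vartheta_i-\theta_0)$. For fits with uniformly bounded $U_i$, Taylor expansion gives
$$
\frac{\mathrm{LB}-T\Lambda(\theta_0\mathbf 1)}{\tau n}=\frac1n\sum_i\Big\{E\big(z_iU_i-\tfrac12U_i^2\big)-\mathrm{KL}(\gamma_i\|\pi)\Big\}-\frac12\Big(\frac1n\sum_iEU_i\Big)^2+o(1).
$$
A global maximizer has bounded $U_i$, by the proof of Theorem 1(b). By the Gibbs variational inequality, its right side is at most $\Phi(\hat Q)+o(1)$.

For comparison, take the support points $u_k$ and weights $\pi_k$ of $Q^*$, with $\gamma_{ik}\propto\pi_ke^{z_iu_k-u_k^2/2}$. Then $n^{-1}\sum_iEU_i\to\sum_k\pi_ku_kD^*(u_k)=0$, so this fit attains $\Phi(Q^*)+o(1)$. Every limit point of $\hat Q$ therefore maximizes $\Phi$, and $\hat Q\to Q^*$.

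*The threshold.* If $Q^*$ is a point mass, it is $\delta_0$. By concavity, $\delta_0$ is optimal exactly when
$$
e^{(\omega-1)u^2/2}\int e^{ub}G(db)\le1\quad\text{for all }u,
$$
that is, when $\sigma^2(G)+\omega\le1$. If $\sigma^2(G)+\omega>1$, then $Q^*$ has at least two atoms, and so eventually does $\hat Q$.

If $\sigma^2(G)+\omega<1$, then $D^*(u)\le e^{-cu^2}$. The only zero of $D^*-1$ is then at the origin, and it is exactly double. Since $\hat Q\to\delta_0$ with bounded support, $h_i'(\sqrt N\theta_0)=\sqrt v\,z_i+o(1)$. The calculation in Lemma 4, together with (13), shows that $D(\sqrt N\theta_0+u/\sqrt v)\to D^*(u)$ smoothly. By (5), two distinct atoms would give $D^*-1$ at least four zeros. The order is therefore one. ∎
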